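# An Expectile Law for the Wall-Clock Time of Similarity-Guided Model Averaging

Claude

*Autonomous unpublished manuscript*

***Abstract*—In semi-asynchronous federated learning (Semi-Async FL), the server chooses how to weight stale local models and when to aggregate them. Similarity-Aware Aggregation (SAA) makes both choices from cosine similarities, with weights in $[\delta,1]$, where $\delta=\beta/(2+\beta)$ and $\beta$ is its scaling factor. We determine how fast any rule with this weight range can be. We assume smooth strongly convex losses, one exact gradient step per job, log-concave response times, and aggregations that are convex combinations. When the number of clients $M$ grows and the global learning rate satisfies $1/M\ll\eta_g\ll1/\log M$, we find the optimal worst-case exponential rate exactly. For small local steps, it is one gradient step per *expectile* of the response time. Two-level weights attain it, up to a residual when the clients' minimizers differ, and adaptive timing adds nothing. For half-normal response times of scale $\sigma$, small steps and small $\beta$, the optimal time per step is about $\sigma\sqrt\beta$. In the worst case SAA needs the full mean response time, for every $\beta$ and every threshold. For identically distributed response times, we also prove a speed limit of order $\delta^{-1/2}$ for every number of clients and every admissible buffer size.**

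***Index Terms*—Semi-asynchronous federated learning, model staleness, lower bounds, expectiles.**

## I. Introduction

Edge devices return their local models at irregular times. Semi-Async FL copes with this by aggregating a buffer of models while the other clients keep working. Most buffered models are stale, so averaging them can pull the global model back toward an earlier state.

Zhou et al. [1] address this with SAA. A local model trained from a global model whose cosine similarity to the current one is $s$ receives weight $\beta/(1-s+\beta)$. The server aggregates when the cosine between consecutive global updates falls to a threshold $\rho$, subject to buffer bounds $M_l$ and $M_u$. Their convergence theorem guarantees a decrease per round proportional to the smallest possible weight, $\delta=\beta/(2+\beta)$.

How much could a better similarity measure or a better trigger gain? We answer this for all rules with weights in $[\delta,1]$, including rules that use the entire training history. Under the assumptions in the abstract, our contributions are as follows.

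- We find the optimal rate in the large-system limit $1/M\ll\eta_g\ll1/\log M$ (Theorem 1). A threshold on the response time attains it under any timing rule whose buffer is at most $1/\eta_g$.
- We show that in this limit SAA has, in the worst case, no advantage over equal weights. With half-normal response times and small steps, it is slower than the optimum by a factor asymptotic to $\sqrt{2/(\pi\beta)}$ as $\beta\to0$ (Corollaries 2 and 3).
- For identically distributed response times, we bound the speedup over one client running gradient descent by $O(\delta^{-1/2})$, uniformly in $M$, in $\eta_g\le1$ and in the timing rule (Theorem 2).

## II. Related Work

**Similarity in Federated Learning.** FedAsync [2] and FedBuff [3] discount an update by its version lag. Later methods compare the models themselves [1], [4], [5]. Picky SGD [6] discards a gradient computed far from the current iterate. These works analyze or test particular rules. We know of no earlier lower bound over all adaptive weights and timings with a prescribed weight range.

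**Staleness in Aggregation.** The analysis in [1] builds on the delayed recursions of [7], [8], whose rates depend on the maximum delay. Attia et al. [9] obtain guarantees in terms of delay quantiles by filtering stale gradients. Tyurin and Richtárik [10] and Tyurin [11] prove optimal time complexities for parallel stochastic optimization, and [12], [13] treat random computation times. Their servers may discard work, so their bounds do not measure the cost of a weight floor.

Expectiles are due to Newey and Powell [14]. Their description as extreme means under reweightings of bounded ratio is known in risk theory [15], and it underlies our choice of weights. The path counting behind Theorem 2 adapts the first-moment method for branching processes [16].

## III. Preliminary Case Studies and Motivation

### A. Global Model Similarity

Suppose that every client has the loss $\frac\mu2\|w-w^*\|^2$, with $w^*\neq0$ and $w^0=2w^*$. Under small gradient steps and convex combinations, every model is a positive multiple of $w^*$. All cosine similarities between global models equal 1. Hence SAA gives weight 1 to every upload, however stale.

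### B. The Cost of a Weight Floor

The following heuristic suggests what better weights could do. Suppose that the global model gains one gradient step every $u$ seconds. An upload with response time $T$ is then $1-T/u$ steps ahead of it. The server should give weight 1 to uploads that are ahead and weight $\delta$ to those behind. The two effects balance when

$$\mathbb E(u-T)_+=\delta\,\mathbb E(T-u)_+. \tag{1}$$

The solution $u_\delta$ is the expectile of $T$ at level $\delta/(1+\delta)$.

This calculation ignores adaptive timing. A server could hold many clients and release them just after a lucky upload, thereby replicating a good model. A proof must control such strategies.

## IV. System Model

### A. Model Training

All $M$ clients start from $w^0$ at time $t_0=0$. A *job* takes one gradient step on the client's loss $F_m$ and uploads the result. Jobs cannot be cancelled. After uploading, a client waits for the next aggregation and then starts from the new global model.

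Round $k$ aggregates a set $B_k$ of $b_k$ uploads at time $t_k$. Put $N_k=b_1+\dots+b_k$. Upload $i$ comes from client $m(i)$, starts from $w^{o(i)}$, has response time $T_i$, and belongs to round $k(i)>o(i)$. As in [1, Eqs. (2), (3)],

$$w^k=w^{k-1}+\sum_{i\in B_k}a_i\big(w^{o(i)}-\eta\nabla F_{m(i)}(w^{o(i)})-w^{k-1}\big),\qquad a_i=\eta_gp_i. \tag{2}$$

### B. Computation and Communication

Response times are independent and are revealed only on completion. Clients belong to finitely many device classes, with limiting proportions $\pi_c>0$. Class $c$ has a log-concave response-time density $f_c$ with unbounded support, survival function $S_c$ and mean $\bar T_c$. This covers the half-normal computation time of [1], with or without a constant upload time.

Such a density is bounded and continuous on its support, and its hazard $h_c=f_c/S_c$ is nondecreasing. Put $h_\infty=\min_c\sup_u h_c(u)$.

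Let $T$ be the response time of a typical upload. Its mean is $\bar T=(\sum_c\pi_c/\bar T_c)^{-1}$ and its density is $\bar T\sum_c\pi_cf_c/\bar T_c$.

### C. Problem Formulation

Fix $\delta\in(0,1]$ and $\eta_g\le1$. A **$\delta$-rule** decides after each upload whether to aggregate, and it chooses the weights. It may use the entire past and private randomness. It must aggregate when all clients are waiting, and it must satisfy

$$p_i\in[\delta,1],\qquad A_k:=\sum_{i\in B_k}a_i\le1. \tag{3}$$

In particular, $b_k\le1/(\delta\eta_g)$. The condition $A_k\le1$ is also needed in the proof in [1, Eq. (17) and Lemma 1]. SAA is a $\delta$-rule with $\delta=\beta/(2+\beta)$ whenever its buffer bound satisfies $\eta_gM_u\le1$.

Let $F$ be the average of the $F_m$, with minimizer $w^*$. The wall-clock time $T_{wc}(\epsilon)$ is the first time at which $F(w)-F(w^*)$ is at most $\epsilon$ times its initial value.

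The **large-system limit** means

$$M\to\infty,\qquad\eta_gM\to\infty,\qquad\eta_g\log M\to0, \tag{4}$$

with $\delta$, the local step, the constants of the losses and the class distributions fixed. For $\eta_g=1/M_u$, this reads $\log M\ll M_u\ll M$.

## V. Optimal Semi-Async Aggregation

Write $q=1-\eta\mu$ and $\ell=\log(1/q)$, where $\mu$ is the strong convexity constant.

### A. Response-Time-Based Weight Allocation

Let $\psi(z)=\min\{z,\delta z\}$. Define $r^*=r^*(\delta)$ by

$$\mathbb E\,\psi\big(qe^{r^*T}-1\big)=0. \tag{5}$$

The left side is negative at 0, continuous and strictly increasing on $[0,h_\infty)$. It tends to infinity as $r\uparrow h_\infty$, because $\mathbb Ee^{rT}$ does. So there is a unique root in $(0,h_\infty)$.

Put $u^*=\ell/r^*$. Set $p(u)=1$ for $u\le u^*$ and $p(u)=\delta$ otherwise.

### B. Aggregation Strategy

**Algorithm 1: Threshold aggregation (server)**

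1. Record the time at which each job starts.
2. Give upload $i$ the weight $p(T_i)$.
3. End the round by any rule that keeps $b_k\le\min\{M,1/\eta_g\}$.
4. Apply (2) and send $w^k$ to the waiting clients.

### C. Convergence Analysis

**Assumption 1.** Every $F_m$ is $L$-smooth and $\mu$-strongly convex.

**Assumption 2.** $\|\nabla F_m(w^*)\|^2\le G$ for every $m$.

**Assumption 3.** $0<\eta\le1/L$ and $\eta\mu<1$.

Define the *error factor* by $x_0=1$ and

$$x_k=(1-A_k)x_{k-1}+q\sum_{i\in B_k}a_ix_{o(i)}. \tag{6}$$

Then $0<x_k\le1$. Let $x(t)$ be its value at time $t$.

**Lemma 1.** Every $\delta$-rule satisfies

$$\|w^k-w^*\|\le x_k\|w^0-w^*\|+\sqrt G/\mu.$$

If all clients share a quadratic loss whose Hessian has an eigenvector $v$ with eigenvalue $\mu$, then

$$\langle w^k-w^*,v\rangle=x_k\langle w^0-w^*,v\rangle.$$

Thus upper bounds on $x$ apply to all instances, and lower bounds on $x$ are realized by quadratics.

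**Theorem 1.** In the large-system limit (4), the following hold.

(a) For every $r>r^*$ there is $c_0>0$ such that, for every horizon $t$ and every sequence of $\delta$-rules,

$$\mathbb P\big(x(s)\ge c_0e^{-rs}\text{ for all }s\le t\big)\to1.$$

(b) For every $0<r<r^*$ there is $C_0$ such that, for every horizon $t$ and every choice of timing in Algorithm 1,

$$\mathbb P\big(x(s)\le C_0e^{-rs}\text{ for all }s\le t\big)\to1.$$

**Corollary 1.** Fix $\alpha>0$, and then a sufficiently small $\epsilon$. With probability tending to one in the limit (4):

- any sequence of $\delta$-rules has $T_{wc}\ge(1-\alpha)\log(1/\epsilon)/(2r^*)$ on the instance of Section III-A;
- Algorithm 1 has $T_{wc}\le(1+\alpha)\log(1/\epsilon)/(2r^*)$ on every instance with $G=0$.

**Corollary 2.** The optimal time per gradient step, $\ell/r^*$, is at least $u_\delta$ and tends to $u_\delta$ as $\eta\mu\to0$. We have $u_1=\bar T$. If $T$ is half-normal with scale $\sigma$ and $\delta=\beta/(2+\beta)$, then as $\beta\to0$,

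$$u_\delta\sim\sigma\sqrt\beta,\qquad \bar T/u_\delta\sim\sqrt{2/(\pi\beta)}.$$

The guarantee in [1] weakens as $\beta$ decreases, while the optimal rate in this regime grows like $\beta^{-1/2}$.

Theorem 1 relies on each upload having a small coefficient. When $\eta_g$ is of order one, a single lucky upload can replace the global model. The next theorem shows that the order $\delta^{-1/2}$ still cannot be exceeded.

**Theorem 2.** Suppose that there is one device class. Take any $M$, any $\eta_g\le1$, any $\delta$-rule and any $\xi\in(0,1)$. With probability at least $1-\xi$, for all $k$,

$$\log\frac1{x_k}\le\ell\left[\frac{232}{\sqrt\delta}\Big(1+\frac{N_k}M\Big)+\log\frac{6\eta_gM+14/\sqrt\delta}{\xi}\right]. \tag{7}$$

Consequently, almost surely,

$$\limsup_{t\to\infty}\frac1t\log\frac1{x(t)}\le\frac{232}{\sqrt\delta}\cdot\frac{\ell}{\bar T}.$$

Here $\ell/\bar T$ is the rate of one client running gradient descent alone. The constant 232 is not optimized.

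**Corollary 3.** Run SAA with any $\beta$, $\rho$ and $M_l$, and with $\eta_gM_u\le1$.

(a) On the instance of Section III-A, SAA obeys both parts of Theorem 1 with $\delta=1$. Its large-system rate is therefore exactly the root of $q\,\mathbb Ee^{rT}=1$, the rate of equal weights with a fixed buffer. With one device class, it also obeys Theorem 2 with $\delta=1$.

(b) On any shared quadratic loss with $w^*\ne0$ and $\|w^0-w^*\|\le\zeta\|w^*\|$, where $\zeta<1$, the lower bounds apply to SAA with $\delta=\beta/(\beta+2\zeta^2)$.

Part (b) shows that the example of Section III-A is not isolated. Near a nonzero minimizer, cosine similarity stops distinguishing stale models from fresh ones.

### D. Complexity Analysis

Algorithm 1 stores one timestamp per client and makes one comparison per upload. It needs no cache of old global models. Computing $u^*$ requires $\eta\mu$ and the distribution of $T$.

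## VI. Performance Evaluation

We evaluate the limiting formulas and report no training experiments. Table I gives $\bar T/u_\delta$, the small-step gain of Algorithm 1 over SAA on the instance of Section III-A. The computation time is half-normal, and the values of $\beta$ are those tested in [1]. The entries solve (1). A constant upload time shifts both $\bar T$ and $u_\delta$ by that constant.

| $\beta$ | $10^{-2}$ | $10^{-3}$ | $10^{-4}$ | $10^{-5}$ |
|---|---|---|---|---|
| No upload time | 8.5 | 25.7 | 80.3 | 253 |
| Upload time $0.1\sigma$ | 4.6 | 6.9 | 8.2 | 8.7 |

TABLE I: Large-system, small-step gain over SAA.

These are limits, and we do not quantify how many clients are needed to approach them. They do not contradict the experiments in [1], which use nonconvex losses and set $\eta_g=1$ without imposing $A_k\le1$.

## VII. Conclusion

For convex-combination aggregation with a weight floor, the optimal worst-case rate in the limit (4) is given by (5). Neither similarity information nor adaptive timing improves on a threshold on the response time. Outside this limit, the $O(\delta^{-1/2})$ bound still holds for identically distributed response times. We leave open the sharp constant for small buffers, the optimal residual when $G>0$, and rules with $A_k>1$.

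## APPENDIX

"With high probability" (w.h.p.) means with probability tending to one in the limit (4).

### A. Proof of Lemma 1

The map $w\mapsto w-\eta\nabla F_m(w)$ is $q$-Lipschitz, and it moves $w^*$ by at most $\eta\sqrt G$. Since $q\sqrt G/\mu+\eta\sqrt G=\sqrt G/\mu$, the first claim follows by induction from (2) and (3). For a shared quadratic, projecting (2) onto $v$ gives (6). ∎

### B. Runs of Uploads

The next lemma says that adaptive timing cannot create a long unrepresentative run of uploads.

**Lemma 2.** Let $\varphi$ be piecewise continuous with finitely many jumps. Suppose that $|\varphi(u)|=O(e^{ru})$ for some $r<h_\infty$, and that $\mathbb E\varphi(T)<0$. There are $s_0,\kappa>0$ with the following property. For each $t>s_0$ there is $C_t$ such that, for every sequence of $\delta$-rules, w.h.p.

$$\sum_{i\text{ uploaded in }(s,s']}\varphi(T_i)\le C_t\log M-\kappa M(s'-s)\qquad\text{for all }s_0\le s\le s'\le t. \tag{8}$$

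*Proof. Step 1: the drift.* Put $g_c=h_c\varphi$. Let $\Lambda(s)$ be the sum, over busy clients, of $g_c$ evaluated at the age of the client's job at time $s$.

Couple each client with a *free* copy that has the same response times but never waits. Let $Y_m(s)$ be the age of the free copy's job. For class $c$, its law has an atom $S_c(s)$ at $s$ and density $S_c(u)R_c(s-u)$ on $(0,s)$, where $R_c$ is the renewal density.

The density $f_c$ is bounded and unimodal, hence directly Riemann integrable. The renewal density theorem [17, Sec. XI.3] therefore gives $R_c(s)\to1/\bar T_c$, and $R_c$ is bounded. Also $f_c(s)\varphi(s)\to0$, because $f_c(s)e^{r's}$ is log-concave and integrable, hence bounded, for $r<r'<h_\infty$. By dominated convergence,

$$\lambda(s):=\sum_c\pi_c\Big[f_c(s)\varphi(s)+\int_0^sf_c(u)\varphi(u)R_c(s-u)\,du\Big]\longrightarrow\frac{\mathbb E\varphi(T)}{\bar T}=:-4\kappa.$$

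The bracket equals $\mathbb Eg_c(Y_m(s))$. Choose $s_0\ge1$ so that $\lambda\le-3\kappa$ on $[s_0,\infty)$, and so that $s_0-1$ exceeds every jump point of every $g_c$.

At most $1/(\delta\eta_g)=o(M)$ clients wait at any moment. The total waiting time before $t$ is thus $o(M)$. For fixed $\Delta\in(0,1)$, all but $o(M)$ clients wait at most $\Delta$ in total.

Take a grid of mesh $\Delta$ in $[s_0,t]$, and let $H$ bound every $|g_c|$ on $[0,t+1]$. For a grid point $y$, set $X_{m,y}=H$ if the free copy renews in $[y-\Delta,y+\Delta]$. Otherwise let $X_{m,y}$ be the supremum of $g_c$ within distance $\Delta$ of $Y_m(y)$. A client that waits at most $\Delta$ in total contributes at most $X_{m,y}$ to $\Lambda(s)$ for every $s\in[y,y+\Delta]$.

The probability of such a renewal is $O(\Delta)$. So is the probability that $Y_m(y)$ lies within $\Delta$ of a jump of $g_c$. By piecewise uniform continuity,

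$$\mathbb EX_{m,y}\le\mathbb Eg_c(Y_m(y))+o(1)\qquad\text{as }\Delta\to0,$$

uniformly in $y$. The $X_{m,y}$ are bounded and independent across clients. Fix a small $\Delta$ and apply the law of large numbers at the finitely many grid points. This gives $\Lambda(s)\le-2\kappa M$ throughout $[s_0,t]$, w.h.p.

*Step 2: all runs.* Define

$$X(s)=\kappa M(s-s_0)+\sum_{i\text{ uploaded in }(s_0,s]}\varphi(T_i).$$

Choose $\theta>0$ with $\theta|\varphi|\le1$ and $\theta h_c\varphi^2\le\kappa$ on $[0,t]$. While $\Lambda\le-2\kappa M$, the drift of $e^{\theta X}$ is

$$e^{\theta X}\Big[\theta\kappa M+\sum_{\text{busy}}h_c\,(e^{\theta\varphi}-1)\Big]\le\theta e^{\theta X}\,[\,2\kappa M+\Lambda\,]\le0.$$

So $e^{\theta X}$, stopped when the condition on $\Lambda$ first fails, is a nonnegative supermartingale. By the maximal inequality, the stopped $X$ rises by more than $2\theta^{-1}\log M$ after a given stopping time with probability at most $M^{-2}$.

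Take a union bound over $s_0$ and the upload times before $t$, whose expected number is $O(M)$. Other starting times need no separate treatment, because $X$ increases between uploads. This proves (8) with $C_t=2/\theta$. ∎

**Lemma 3.** Fix $s_0$, and put $\omega=\frac14\min_cS_c(s_0)$ and $J_i=\mathbf 1\{o(i)=0\}$. W.h.p., every run of consecutive uploads in $[0,s_0]$ satisfies

$$\sum_i(J_i-\omega)\ge-2\log M.$$

*Proof.* W.h.p., a fraction at least $2\omega$ of each class remains on its first job throughout $[0,s_0]$. First jobs are the oldest, so they have the largest hazard in their class. While this fraction remains, the next upload therefore has $J_i=1$ with conditional probability at least $2\omega$.

Since $e^{\omega}(1-2\omega(1-e^{-1}))\le1$, the process $\exp(-\sum_i(J_i-\omega))$ is a supermartingale until the fraction fails. Conclude as in Step 2 above. ∎

### C. Proof of Theorem 1

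*Part (a).* Since $r>r^*$, we can choose a small $\alpha\in(0,1)$ and a large $u_0$ such that the bounded function

$$\varphi(u)=-\psi\big((1-\alpha)q\,e^{r\min\{u,u_0\}}-1\big)$$

has negative mean. Take $s_0$ from Lemma 2 and $\omega$ from Lemma 3. We may assume $t>s_0$, and we work on the events of both lemmas. Put

$$z_k=\frac{x_ke^{rt_k}}{\delta q\omega},\qquad\text{so that }z_0>1.$$

Suppose that $k$ is the first round with $z_k<1-\alpha$, and that $t_k\le t$. Let $k'<k$ be the last earlier round with $z_{k'}\ge1$. For $k'<l\le k$, use (6), $A_l\le1$ and $t_l-t_{o(i)}\ge T_i$ to get

$$z_l\ge\min\{z_{l-1},1\}+\sum_{i\in B_l}a_i\big(qe^{rT_i}z_{o(i)}-1\big). \tag{9}$$

We bound each summand in one of two ways.

- For an upload after $s_0$, use $z_{o(i)}\ge1-\alpha$ and the inequality $a_iy\ge\eta_g\psi(y)$, valid for all real $y$. The summand is at least $-\eta_g\varphi(T_i)$.
- For an upload in $[0,s_0]$, use $z_{o(i)}\ge J_iz_0$ and $\delta\eta_g\le a_i\le\eta_g$. The summand is at least $\eta_g(J_i/\omega-1)$.

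Since $z_l<1$ for $k'<l<k$, inequality (9) telescopes. Lemmas 2 and 3 give

$$z_k\ge1-\eta_g(C_t+2/\omega)\log M.$$

By (4), this exceeds $1-\alpha$ for large $M$, a contradiction. Part (a) follows with $c_0=(1-\alpha)\delta q\omega$.

*Part (b).* By the definition of $p$, equation (5) says that $\mathbb E[p(T)(qe^{r^*T}-1)]=0$. Hence, for $r<r^*$ and small $\alpha>0$, the function

$$\varphi(u)=p(u)\big((1+\alpha)qe^{ru}-1\big)$$

has negative mean. Apply Lemma 2, taking $t\ge s_0+1$ without loss of generality.

Since $\varphi\ge-1$, inequality (8) forces at least $\kappa M-C_t\log M$ uploads into each unit interval of $[s_0,t]$. This exceeds $1/\eta_g$ for large $M$, so each such interval contains an aggregation.

Put $z_k=x_ke^{r(t_k-s_0-1)}$. Then $z_k\le1$ whenever $t_k\le s_0+1$. Suppose that $k$ is the first round with $z_k>1+\alpha$, and that $t_k\le t$. Let $k'<k$ be the last earlier round with $z_{k'}\le1$. An aggregation occurs in $[s_0,s_0+1]$, so $t_{k'}\ge s_0$.

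For $k'<l\le k$ and $i\in B_l$, we have $t_{l-1}-t_{o(i)}\le T_i$. Thus (6) gives

$$z_le^{-r(t_l-t_{l-1})}\le\max\{z_{l-1},1\}+\eta_g\sum_{i\in B_l}\varphi(T_i).$$

Using $1-e^{-y}\le y$, we obtain

$$\min\{z_l,1+\alpha\}\le\max\{z_{l-1},1\}+\eta_g\sum_{i\in B_l}\varphi(T_i)+(1+\alpha)r(t_l-t_{l-1}).$$

This telescopes, and (8) yields

$$\alpha\le\eta_gC_t\log M+\big((1+\alpha)r-\kappa\eta_gM\big)(t_k-t_{k'}).$$

By (4), this is impossible for large $M$. Finally, at any time in $[s_0+1,t]$ the current model is at most one time unit old. Part (b) follows with $C_0=(1+\alpha)e^{r(s_0+2)}$. ∎

### D. Proof of Theorem 2

*Step 1: ordering the clients.* Keep the clients in a list, and move each client to the front when it uploads. Waiting clients form a prefix of the list, and job ages are nondecreasing along the rest.

Let $P_i$ be the position of the client making upload $i$, just before it moves. Let $\mathcal F_i$ be the history through upload $i$ and the server's response to it. The hazard is nondecreasing, so $\mathbb P(P_i=y\mid\mathcal F_{i-1})$ is nondecreasing in $y$.

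Call upload $i$ *senior* if $P_i>M/2$, and let $\chi_i$ be the indicator of this event. Then

$$\mathbb P(\chi_i=1\mid\mathcal F_{i-1})\ge\tfrac12,\qquad\mathbb P(P_i=y\mid\mathcal F_{i-1})\le\tfrac2M\quad\text{for }y\le M/2. \tag{10}$$

Write $\Gamma(k,l)$ for the number of senior uploads in rounds $k,\dots,l$. It is zero if $l<k$.

*Step 2: a random lineage.* Fix the entire execution and a round $K$, and walk backward from $K$. At round $k\ge1$, select $i\in B_k$ with probability $a_i$ and jump to round $o(i)$. With the remaining probability $1-A_k$, move to round $k-1$. Stop at round 0. Write $\mathbf E$ for expectation over this walk alone.

The selected uploads, in increasing order, form a *chain* $i_1,\dots,i_n$ with $k(i_j)\le o(i_{j+1})$. A given chain has probability at most $\eta_g^n$. By (6) and Jensen's inequality,

$$x_K=\mathbf Eq^n\ge q^{\mathbf En}. \tag{11}$$

Put $b_0=M$. If $o(i)\geq1$, every client at a position at most $P_i$ last uploaded in one of the rounds $o(i),\dots,k(i)$. Hence $P_i\le b_{o(i)}+\dots+b_{k(i)}$, and this also holds when $o(i)=0$. Each round lies in at most two of the intervals $[o(i_j),k(i_j)]$. Therefore

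$$\sum_jP_{i_j}/M\le D:=2(1+N_K/M). \tag{12}$$

In particular, the walk selects at most $2D$ senior uploads.

Let $\Gamma$ count all senior uploads in the rounds that the walk visits. Each is selected with probability at least $\delta\eta_g$ when its round is visited. Thus

$$\mathbf E\Gamma\le2D/(\delta\eta_g). \tag{13}$$

*Step 3: summing over chains.* Set $\gamma=100/\sqrt\delta$ and $\theta=8\eta_g\sqrt\delta$. Identify each job with its eventual upload. Define

$$V_1(j)=e^{-\theta\Gamma(1,o(j))},\qquad V_{n+1}(j')=\sum_{j:\,k(j)\le o(j')}V_n(j)\,e^{-\gamma P_j/M-\theta\Gamma(k(j),o(j'))},$$

$$Z=1+\sum_{n\ge1}(e\eta_g)^n\sum_jV_n(j).$$

The value $V_n(j)$ is known when job $j$ starts, and $Z$ does not depend on $K$.

A walk with chain $i_1,\dots,i_n$ visits the disjoint intervals $[1,o(i_1)]$ and $[k(i_j),o(i_{j+1})]$ for $j<n$. Consequently,

$$\mathbf E\exp\Big(n-\gamma\sum_jP_{i_j}/M-\theta\Gamma\Big)\le Z.$$

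Jensen's inequality, together with (12) and (13), gives

$$\mathbf En\le116D/\sqrt\delta+\log Z. \tag{14}$$

It remains to bound $\mathbb EZ$. Exactly $b_l$ jobs start at the end of round $l$. So $\sum_{j'}V_{n+1}(j')=\sum_jV_n(j)W_j$, where

$$W_j=e^{-\gamma P_j/M}\sum_{i:\,k(i)\ge k(j)}e^{-\theta\Gamma(k(j),k(i))}.$$

*Step 4: one generation.* Put

$$c_1=\frac{1+e^{-\gamma/M}}2,\qquad c_2=\frac{1+e^{-\theta}}2,\qquad U=\frac1{1-c_2}\le2+\frac2\theta.$$

By (10), given $\mathcal F_{i-1}$, the means of $e^{-\gamma\chi_i/M}$ and $e^{-\theta\chi_i}$ are at most $c_1$ and $c_2$. Also $\eta_gU\le2.25/\sqrt\delta$.

Consider a job that starts just after upload $s$, and condition on $\mathcal F_s$. Let $j>s$ be its random upload index. We split the sum in $W_j$ into two parts.

- A term with $i\ge j$ is at most $e^{-\theta(\chi_{j+1}+\dots+\chi_i)}$. Given $\mathcal F_j$, these terms have total mean at most $U$.
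- The terms with $i<j$ belong to the same round as $j$, so they have $i>s$. Their total is at most both $1/(\delta\eta_g)$ and
$$Q_j:=\sum_{i=s+1}^{j-1}e^{-\theta(\chi_i+\dots+\chi_{j-1})}.$$

The event that $j$ is senior thus contributes at most $e^{-\gamma/2}(U+1/(\delta\eta_g))$ to $\mathbb E[W_j\mid\mathcal F_s]$.

Now suppose that the job is still running just before upload $y$, at a position at most $M/2$. Every senior upload since $s$ has pushed it back by one place. Its position is therefore at least $1+\chi_{s+1}+\dots+\chi_{y-1}$. By (10), it makes upload $y$ with conditional probability at most $2/M$. The nonsenior case thus contributes at most

$$\begin{aligned}
&\frac2Me^{-\gamma/M}\sum_{y>s}\mathbb E\Big[e^{-\frac\gamma M(\chi_{s+1}+\dots+\chi_{y-1})}(U+Q_y)\,\Big|\,\mathcal F_s\Big]\\
&\quad\le\frac2Me^{-\gamma/M}\sum_{y>s}\Big(Uc_1^{\,y-s-1}+\sum_{i=s+1}^{y-1}c_1^{\,i-s-1}c_2^{\,y-i}\Big)\\
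&\quad\le\frac2Me^{-\gamma/M}\frac{2U}{1-c_1}=\frac{8U}{M(e^{\gamma/M}-1)}\le\frac{8U}\gamma.
\end{aligned}$$

Combining the two cases,

$$e\eta_g\,\mathbb E[W_j\mid\mathcal F_s]\le e\Big(0.18+\frac{3.25}\delta e^{-50/\sqrt\delta}\Big)<\frac12.$$

*Step 5: conclusion.* There are $M$ initial jobs, so

$$\mathbb E\sum_jV_1(j)\le M+\sum_{i\ge1}c_2^{\,i}\le M+U.$$

By Step 4, each further generation in $Z$ has at most half the mean of the previous one. Hence

$$\mathbb EZ\le1+2e\eta_g(M+U)\le6\eta_gM+14/\sqrt\delta.$$

Markov's inequality, (11) and (14) prove (7).

Finally, $Z$ is finite almost surely, and waiting only delays uploads. By the strong law for renewal processes, the number $N(t)$ of uploads by time $t$ satisfies $\limsup N(t)/t\le M/\bar T$. This gives the almost sure bound. ∎

### E. Proofs of the Corollaries

*Corollary 1.* On the instance of Section III-A, the relative loss gap is $x_k^2$. On any instance with $G=0$, it is at most $(L/\mu)x_k^2$ by Lemma 1. Apply Theorem 1 with $r$ close to $r^*$ and a horizon proportional to $\log(1/\epsilon)$.

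*Corollary 2.* The function $u\mapsto\mathbb E\psi(T-u)$ is strictly decreasing and vanishes at $u_\delta$. Equation (5) and $e^y-1\ge y$ give $\mathbb E\psi(T-u^*)\le0$. So $u^*\ge u_\delta$.

For $u>u_\delta$, dominated convergence gives, as $\ell\to0$,

$$\ell^{-1}\,\mathbb E\psi\big(e^{\ell(T/u-1)}-1\big)\to\mathbb E\psi(T/u-1)<0.$$

Hence $u^*<u$ for small $\ell$, which proves $u^*\to u_\delta$.

For the half-normal density $f$, we have $u_\delta\to0$ as $\delta\to0$. Then (1) gives $f(0)u_\delta^2/2\sim\delta\bar T$. Substitute $f(0)=\sqrt{2/\pi}/\sigma$, $\bar T=\sigma\sqrt{2/\pi}$ and $2\delta\sim\beta$.

*Corollary 3.* In (a), every weight equals 1. So SAA is both a 1-rule and an instance of Algorithm 1 with $\delta=1$.

In (b), Lemma 1 keeps every global model within $\zeta\|w^*\|$ of $w^*$. Each therefore makes an angle at most $\arcsin\zeta$ with $w^*$. Any two have cosine at least $1-2\zeta^2$, so every weight is at least $\beta/(\beta+2\zeta^2)$. ∎
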